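# Posterior consistency in Gaussian process regression with unknown residual density: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the consistency theorem of Pati and Dunson (2014) for regression with a rescaled Gaussian process (GP) prior on the mean and a symmetrized probit stick-breaking mixture prior on the residual density. The theorem asserts weak consistency for the density and empirical $L_1$ consistency for the regression function. We show that the second assertion is false as stated, even for normal errors and an asymptotically uniform design on the unit interval. It becomes true when the absolute error is truncated at one. For the corrected theorem we give a short, self-contained proof under weaker assumptions, based on Taylor's formula, a count of sign patterns and Hoeffding's lemma. The same argument recovers the untruncated conclusion under additional boundedness or smoothness conditions.

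**Keywords** Gaussian process · Nonparametric regression · Posterior consistency · Sign patterns · Symmetrized probit stick-breaking process

## 1 Introduction

Robust nonparametric regression aims to recover the dependence of a response on covariates without committing to a form for the noise. With a fixed design $\mathbf x_1,\mathbf x_2,\ldots\in[0,1]^p$, the model is

$$y_i=\eta(\mathbf x_i)+\epsilon_i,\tag{1}$$

where the $\epsilon_i$ are independent with an unknown symmetric density $f$. Pati and Dunson (2014) assigned a rescaled GP prior to $\eta$ and a symmetrized probit stick-breaking (sPSB) mixture prior to $f$. Their Theorem 1 states that the posterior concentrates almost surely on pairs for which $f$ is weakly close to the true density $f_0$ and $n^{-1}\sum_i|\eta(\mathbf x_i)-\eta_0(\mathbf x_i)|$ is small, where $\eta_0$ is the true function.

Most work on such questions follows Schwartz (1965). Amewou-Atisso et al. (2003) treated linear regression with unknown symmetric errors, and Chae et al. (2016) obtained rates for sparse linear models. For GP priors, Choi and Schervish (2007) and Choi (2009) considered parametric errors; the former already distinguish $L_1$ consistency from consistency in a weaker metric. Bariletto and Walker (2026) recently removed several prior restrictions for Gaussian mixtures, in the setting of i.i.d. density estimation. We know of no later proof or correction of the theorem of Pati and Dunson.

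Their argument has several substantial inputs. It uses the support theorems of Ongaro and Cattaneo (2004) and Tokdar (2006), continuity lemmas for Kullback–Leibler moments, and a non-i.i.d. version of Schwartz's theorem. It also uses the reproducing kernel Hilbert space sieve of van der Vaart and van Zanten (2009), which rests on Borell's inequality and on entropy and small ball estimates.

Our aim is to remove these inputs. However, **the published statement cannot be proved at full strength, because it is false** (Theorem 2). We therefore prove it with $|\eta-\eta_0|$ replaced by $\min(|\eta-\eta_0|,1)$, keeping the priors, the arbitrary design, the almost sure convergence and the conclusion for $f$ (Theorem 1). None of the above inputs is needed. For the denominator of the posterior, a single finite mixture bounds the likelihood from below on a set of positive prior probability. For the numerator, we record only the set of design points at which $\eta$ is too high or too low, and show that few such sets need be considered.

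Several ingredients are borrowed. The use of the median of a symmetric density, and of Lipschitz functions for the weak neighborhood, comes from Amewou-Atisso et al. (2003) and also appears in Pati and Dunson (2014). The square root of the numerator is the device of Walker (2004); see also Choi and Ramamoorthi (2008). Van der Vaart and van Zanten (2009, Lemma 4.5) apply piecewise Taylor expansion to a Hilbert ball, whereas we apply it directly to sample paths. Counting sign patterns is classical (Cover 1965; Vapnik and Chervonenkis 1971). The power series of the Gaussian kernel (Steinwart et al. 2006) and Kullback–Leibler approximation by normal mixtures (Tokdar 2006; Wu and Ghosal 2008) are also standard.

Section 2 specifies the model and priors, Sect. 3 states the results, and Sect. 4 discusses their scope. All proofs are in the Appendix.

## 2 Nonparametric regression modeling

### 2.1 Data structure and model

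The design is an arbitrary non-random sequence in $[0,1]^p$. The data follow (1) with parameter $(f_0,\eta_0)$, and $\mathsf E_0$ denotes expectation under this law. For $\theta=(f,\eta)$, put

$$e_i=y_i-\eta_0(\mathbf x_i),\qquad h_i=\eta(\mathbf x_i)-\eta_0(\mathbf x_i).$$

Under the true law the $e_i$ are i.i.d. with density $f_0$. Under $\theta$, with expectation $\mathsf E_\theta$, they are independent with densities $f(\cdot-h_i)$. The two distances of interest are

$$\|\eta-\eta_0\|_{1,n}=\frac1n\sum_{i=1}^n|h_i|,\qquad d_n(\eta,\eta_0)=\frac1n\sum_{i=1}^n\min(|h_i|,1).$$

Under the prior $\Pi$, $f$ and $\eta$ are independent. The posterior is $\Pi_n(B)=J_n(B)/J_n$, where

$$J_n(B)=\int_B\prod_{i=1}^n\frac{f(e_i-h_i)}{f_0(e_i)}\,\mathrm d\Pi$$

and $J_n$ is the integral over the whole space.

### 2.2 Prior on the mean regression function

Let $W$ be the centered GP on $\mathbb R^p$ with covariance $\exp(-\|\mathbf x-\mathbf x'\|^2)$ and smooth sample paths. We set $\eta(\mathbf x)=W_{A\mathbf x}$, where $A>0$ is independent of $W$. In the notation of Pati and Dunson, $A=\sqrt\kappa$.

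### 2.3 Prior for the residual distribution

Let $\mathrm N(\cdot;\mu,\tau^{-1})$ be the normal density with mean $\mu$ and precision $\tau$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The sPSB prior is the law of

$$f=\sum_{j\ge1}\frac{\pi_j}{2}\left\{\mathrm N(\cdot;\mu_j,\tau_j^{-1})+\mathrm N(\cdot;-\mu_j,\tau_j^{-1})\right\},\qquad \pi_j=\nu_j\prod_{l<j}(1-\nu_l).\tag{2}$$

Here $\Phi^{-1}(\nu_j)\sim\mathrm N(\mu_\alpha,\sigma_\alpha^2)$, $\mu_j\sim\mathrm N(\mu_0,\sigma_0^2)$ and $\tau_j\sim\mathrm{Ga}(\alpha_\tau,\beta_\tau)$, all independently. By a *finite symmetric mixture* we mean a density of the form (2) with finitely many positive weights.

## 3 Consistency properties

The following assumptions are in force throughout.

**Assumption 1** The function $\eta_0$ is continuous. The density $f_0$ is symmetric about zero, positive and bounded, and has finite variance.

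**Assumption 2** For some $D>0$ and $q>p+1$, we have $\Pi(A>a)\le\exp(-Da^p\log^qa)$ for all large $a$.

*Remark 1* Pati and Dunson require $f_0$ to lie in a class $\tilde{\mathcal S}_s$ of positive, bounded, symmetric densities satisfying moment and logarithmic integrability conditions. They also require a fourth moment and two further integrability conditions. Assumption 1 is weaker.

Their posterior is written as an integral over $\tilde{\mathcal S}_s$, which makes no difference because this class has prior probability one. Indeed, almost surely $\pi_j$ decays geometrically while $|\mu_j|$ and $\tau_j^{\pm1}$ grow subexponentially. So $f$ is bounded, has all moments, and satisfies $|\log f(y)|=O(1+y^2)$.

*Remark 2* Their condition on the density $g$ of $A$ is condition (3.4) of van der Vaart and van Zanten (2009): for large $a$,

$$C_1a^{c_0}\exp(-D_1a^p\log^qa)\le g(a)\le C_2a^{c_0}\exp(-D_2a^p\log^qa),\tag{3}$$

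with $q\ge p+2$. This implies Assumption 2. Their printed display has $a\log^da$ in the exponent, although their theorem refers to $q$ and their proof uses $a^p\log^qa$. We adopt the form used in their proof. The two forms agree for $p=1$, the setting of our counterexample.

The first lemma controls the denominator.

**Lemma 1** *For every $c>0$, almost surely $J_n\ge\mathrm e^{-cn}$ for all large $n$.*

For the numerator, define $\rho_n(B)=\mathsf E_0\sqrt{J_n(B)}$. This set function is monotone and subadditive, and $\rho_n(B)\le\Pi(B)^{1/2}$ because $\mathsf E_0J_n(B)=\Pi(B)$.

**Lemma 2** *Let $I\subset\{1,\ldots,n\}$, $\gamma>0$, and let $\psi:\mathbb R\to[0,1]$ be measurable. If*

$$\sum_{i\in I}\{\mathsf E_\theta\psi(e_i)-\mathsf E_0\psi(e_i)\}\ge\gamma|I|\quad\text{for all }\theta\in B,$$

*then $\rho_n(B)\le\exp(-\gamma^2|I|/2)$. In particular, for $\delta>0$, $\gamma_\delta=\int_0^\delta f_0$ and either fixed sign,*

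$$\rho_n(\pm h_i>\delta\text{ for all }i\in I)\le\exp(-\gamma_\delta^2|I|/2).\tag{4}$$

The main step is to bound the number of badly fitted points, $M_n(\delta)=\#\{i\le n:|h_i|>\delta\}$.

**Lemma 3** *For every $\delta>0$ there is $c>0$ such that, for all large $n$ and all $k\in[\sqrt n,n]$,*

$$\rho_n\{M_n(3\delta)\ge2k\}\le\mathrm e^{-ck}.$$

These three lemmas give the corrected theorem.

**Theorem 1** *For every weak neighborhood $\mathcal U$ of $f_0$ and every $\Delta>0$, there is $c>0$ such that almost surely*

$$\Pi_n\{f\in\mathcal U,\ d_n(\eta,\eta_0)<\Delta\}\ge1-\mathrm e^{-cn}\quad\text{for all large }n.$$

The published conclusion is that, for all such $\mathcal U$ and $\Delta$,

$$\Pi_n\{f\in\mathcal U,\ \|\eta-\eta_0\|_{1,n}<\Delta\}\to1\quad\text{a.s.}\tag{5}$$

The following example meets every hypothesis of Pati and Dunson (2014, Theorem 1) and violates (5).

**Theorem 2** *Let $p=1$, $f_0=\phi$ and $\eta_0(x)=x^{1/25}$. Let $g$ satisfy (3) with $q\ge3$, and take any hyperparameters in (2). There is a design whose empirical measure converges weakly to the uniform distribution on $[0,1]$, whose largest gap is $O(1/n)$, and for which, for every $\Delta>0$,*

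$$\Pi_n\{\|\eta-\eta_0\|_{1,n}<\Delta\}\to0\quad\text{a.s. along }n=2^{2^\ell},\ \ell\to\infty.$$

An additional hypothesis is thus needed for (5). Three sufficient ones follow.

**Corollary 1** *Conclusion (5) holds in each of the following cases.*

1. *The prior is conditioned on $\|\eta\|_\infty\le M$, where $M>\|\eta_0\|_\infty$.*
2. *For some constants $R_n=o(n^{2/3})$, almost surely $J_n\ge\mathrm e^{-R_n}$ for all large $n$.*
3. *Condition (3) holds, $f_0$ is a finite symmetric mixture, and $\eta_0$ belongs to the Hölder class $C^\alpha[0,1]^p$ with $\alpha>p/2$.*

## 4 Discussion

The step that fails in Pati and Dunson (2014) is in the proof of their Proposition 1. There a probability is bounded by $1/2-C|\eta^j(\mathbf x_i)-\eta_0(\mathbf x_i)|$, with $C$ depending only on $f_0$. This bound is negative for large discrepancies. One observation supplies only a bounded amount of evidence to a sign test, which explains the truncation in $d_n$.

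Theorem 2 shows that the posterior itself has this limitation. To fit a steep rise in $\eta_0$, a smooth sample path overshoots at nearby design points, and the residual mixture absorbs the observations there as outliers. These points form a vanishing fraction of the design, but the overshoot is large enough to dominate the average absolute error.

If a bound $M\ge\|\eta_0\|_\infty$ is known, the remedy is simple. By Theorem 1, posterior draws clipped to $[-M,M]$ are consistent in $\|\cdot\|_{1,n}$, with no change of prior. Our counterexample uses clusters of replicated design points, and we do not know whether (5) holds for all continuous $\eta_0$ on a regular grid.

## Appendix: proofs of main results

Below, $C$ denotes a positive constant that may change from line to line. Completing the square gives, for $0<\tau<\tau^*$ and all $y$,

$$\mathrm N(y;\mu,1/\tau)\ge\sqrt{\frac{\tau}{\tau^*}}\exp\left\{-\frac{\tau\tau^*(\mu-\mu^*)^2}{2(\tau^*-\tau)}\right\}\mathrm N(y;\mu^*,1/\tau^*).\tag{6}$$

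*Proof of Lemma 1* We first show that $\Pi(\|\eta-\eta_0\|_\infty<\delta)>0$ for every $\delta>0$. Comparing covariances shows that, given $A=a$, the process $\eta$ has the law of

$$\mathrm e^{-a^2\|\mathbf x\|^2}\sum_{\mathbf k\in\mathbb N_0^p}Z_{\mathbf k}\frac{(\sqrt2a)^{|\mathbf k|}}{\sqrt{\mathbf k!}}\mathbf x^{\mathbf k},$$

with independent standard normal $Z_{\mathbf k}$. Choose a polynomial uniformly within $\delta/3$ of $\mathrm e^{a^2\|\mathbf x\|^2}\eta_0(\mathbf x)$. The deterministic coefficients of the series are summable, so we can cut it, beyond the degree of this polynomial, leaving a tail with expected supremum norm below $\delta/3$. With positive probability the tail is smaller than $\delta/3$ and the independent finite part is within $\delta/3$ of the polynomial. Integrating over $a$ proves the claim.

Next, there are finite symmetric mixtures $f_l\to f_0$ in $L_1$: convolve $f_0$ with a narrow normal, discretize the mixing distribution and symmetrize. Passing to a subsequence, assume convergence almost everywhere. For $w\in(0,1)$, the functions $\log[f_0/\{(1-w)f_l+w\phi\}]$ are bounded above by the $f_0$-integrable function $\log\{\|f_0\|_\infty/(w\phi)\}$. By Fatou's lemma, the upper limit of their $f_0$-integrals is at most $-\log(1-w)$. Hence some finite symmetric mixture $f^*$, with parameters $(\pi_j^*,\mu_j^*,\tau_j^*)_{j\le m}$, satisfies $\int f_0\log(f_0/f^*)<c$.

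Take $0<\delta\le c(2\max_j\tau_j^*)^{-1/2}$, and let $G$ be the event that $\|\eta-\eta_0\|_\infty<\delta$ and

$$\pi_j>\mathrm e^{-c}\pi_j^*,\qquad|\mu_j-\mu_j^*|<\delta,\qquad\mathrm e^{-2c}<\tau_j/\tau_j^*<\mathrm e^{-c}\qquad(j\le m).\tag{7}$$

These inequalities define a nonempty open set of values of $(\nu_j,\mu_j,\tau_j)_{j\le m}$, a vector with positive density. So $\Pi(G)>0$. On $G$, applying (6) to each component gives $f(y-h_i)\ge\mathrm e^{-3c}f^*(y)$ for all $y$ and $i$. Therefore

$$J_n\ge\Pi(G)\,\mathrm e^{-3cn}\prod_{i=1}^n\frac{f^*(e_i)}{f_0(e_i)}.\tag{8}$$

The strong law of large numbers gives $\liminf n^{-1}\log J_n\ge-4c$ almost surely, and $c$ is arbitrary. □

*Proof of Lemma 2* Hoeffding's (1963) lemma states that $\mathsf E\,\mathrm e^{\lambda(X-\mathsf EX)}\le\mathrm e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. For $T=2\gamma\sum_{i\in I}\{\psi(e_i)-\mathsf E_0\psi(e_i)\}$, it gives $\mathsf E_0\mathrm e^T\le\mathrm e^{\gamma^2|I|/2}$, and $\mathsf E_\theta\mathrm e^{-T}\le\mathrm e^{-3\gamma^2|I|/2}$ for $\theta\in B$. By the Cauchy–Schwarz inequality and Fubini's theorem,

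$$\rho_n(B)^2\le\mathsf E_0\mathrm e^T\cdot\mathsf E_0\{\mathrm e^{-T}J_n(B)\}=\mathsf E_0\mathrm e^T\int_B\mathsf E_\theta\mathrm e^{-T}\,\mathrm d\Pi\le\mathrm e^{-\gamma^2|I|}.$$

For (4), take $\psi(y)=1(\pm y>\delta)$. By symmetry, $\mathsf E_0\psi(e_i)=1/2-\gamma_\delta$, while $\mathsf E_\theta\psi(e_i)\ge1/2$ when $\pm h_i>\delta$. □

*Proof of Lemma 3* Put $r=(k/\log^qn)^{1/p}$ and $m=\lceil\log n\rceil$. For large $n$ we have $r^p\ge n^{1/3}$, so Assumption 2 gives $\Pi(A>r)\le\mathrm e^{-c_1k}$ with $c_1=D(3p)^{-q}$.

Partition $[0,1]^p$ into at most $Cr^p$ cubes of diameter at most $1/(2r)$. Let $V$ be the space of functions that are polynomials of degree less than $m$ on each cube. Its dimension $d$ is at most $Cr^pm^p$. Since $q>p+1$, we have $d\log(n+1)=o(k)$, uniformly in $k$.

Let $v_\eta\in V$ consist of the Taylor polynomials of $\eta$ at the centers of the cubes. Condition on $A=a\le r$, and take $\mathbf x$ in a cube with center $\mathbf z$. The process $H(u)=W_{a\{\mathbf z+u(\mathbf x-\mathbf z)\}}$ has covariance $\mathrm e^{-b^2(u-u')^2}$, where $b=a\|\mathbf x-\mathbf z\|\le1/2$. Thus $\operatorname{var}H^{(m)}(u)=b^{2m}(2m)!/m!\le m!$. By Minkowski's inequality, the remainder

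$$\eta(\mathbf x)-v_\eta(\mathbf x)=\int_0^1\frac{(1-u)^{m-1}}{(m-1)!}H^{(m)}(u)\,\mathrm du$$

is a centered normal variable with variance at most $1/m!\le1/n$. Consequently the event $F=\{\max_{i\le n}|\eta(\mathbf x_i)-v_\eta(\mathbf x_i)|>\delta\}$ satisfies

$$\Pi(F)\le\mathrm e^{-c_1k}+2n\,\mathrm e^{-n\delta^2/2}.$$

For $v\in V$, let $I_\pm(v)=\{i\le n:\pm(v-\eta_0)(\mathbf x_i)>2\delta\}$. The $n$ hyperplanes $\{v:(v-\eta_0)(\mathbf x_i)=2\delta\}$ cut $V$ into at most $\sum_{j\le d}\binom nj\le(n+1)^d$ open regions, and $I_+$ is constant on each. Subtracting a small positive constant moves any $v$ into a region without changing $I_+(v)$. So $I_+$ takes at most $(n+1)^d$ values, and likewise $I_-$.

If $M_n(3\delta)\ge2k$ and $F$ fails, then one of the sets $I_\pm(v_\eta)$ has at least $k$ elements, and $\pm h_i>\delta$ throughout that set. Subadditivity and (4) give

$$\rho_n\{M_n(3\delta)\ge2k\}\le\Pi(F)^{1/2}+2(n+1)^d\,\mathrm e^{-\gamma_\delta^2k/2}.$$

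The right side is at most $\mathrm e^{-ck}$ for some $c>0$ and all large $n$. □

*Proof of Theorem 1* Bounded Lipschitz functions generate the weak topology. After shrinking $\mathcal U$ and $\Delta$, we may therefore assume that $\Delta\le1$ and

$$\mathcal U=\left\{f:\int\psi_l\,(f-f_0)<2\Delta,\ l=1,\ldots,L\right\},$$

where each $\psi_l:\mathbb R\to[0,1]$ is 1-Lipschitz. Let $B_n$ be the complement of the event in the theorem.

If $d_n(\eta,\eta_0)\ge\Delta$, then $M_n(3\delta)\ge2\delta n$ for $\delta=\Delta/5$. Lemma 3 applies to this part of $B_n$, with $k=\delta n$.

On the rest of $B_n$, we have $d_n(\eta,\eta_0)<\Delta$ and $\int\psi_l\,(f-f_0)\ge2\Delta$ for some $l$. Since $|\psi_l(y+h_i)-\psi_l(y)|\le\min(|h_i|,1)$,

$$\frac1n\sum_{i=1}^n\{\mathsf E_\theta\psi_l(e_i)-\mathsf E_0\psi_l(e_i)\}\ge2\Delta-d_n(\eta,\eta_0)>\Delta.$$

By Lemma 2, this part contributes at most $L\mathrm e^{-n\Delta^2/2}$ to $\rho_n(B_n)$.

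Hence $\rho_n(B_n)\le\mathrm e^{-2cn}$ for some $c>0$ and all large $n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $J_n(B_n)\le\mathrm e^{-2cn}$ for all large $n$. Dividing by the bound in Lemma 1 completes the proof. □

*Proof of Theorem 2* For $n=2^{2^\ell}$ with $\ell\ge4$, put

$$s=n^{-5/4},\qquad t=n^{-19/20},\qquad\zeta=n^{-1/5},\qquad b=\lceil n/\log n\rceil,\qquad k=\lceil n^{4/5}\rceil.$$

Reserve the last $2b+k<n/2$ indices up to $n$. Place $b$ of these design points at $0$, another $b$ at $s$, and $k$ at $t$. Fill all unreserved indices, in order, with the van der Corput sequence $0,\frac12,\frac14,\frac34,\ldots$. This sequence is equidistributed, and its first $2^j$ terms are the multiples of $2^{-j}$ in $[0,1)$. The reserved indices have density zero, so the design has the stated limit and gaps.

From now on, $n=2^{2^\ell}$ is large. Let $K=\{0,s\}\cup[2\zeta,1]$. Only $O(n^{4/5})$ of the first $n$ design points lie outside $K$: the $k$ points at $t$, at most $\sqrt n$ points from earlier blocks, and $O(n\zeta)$ van der Corput points.

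*Step 1. The numerator.* Let $B=\{\|\eta-\eta_0\|_{1,n}<\Delta\}$ and $\omega=\eta_0(s)=n^{-1/20}$. Let $B'$ be the event that $|\eta-\eta_0|>\omega/4$ at $0$ or at $s$. By (4),

$$\rho_n(B')\le4\exp(-\gamma_{\omega/4}^2b/2)\le4\exp\{-n^{9/10}/(C\log n)\}.$$

On $B\setminus B'$ we have $\eta(s)-\eta(0)\ge\omega/2$, $|\eta(0)|\le1$ and $|\eta(t)|\le1+\Delta n^{1/5}$. Hence

$$Z:=\frac{\eta(s)-\eta(0)}s-\frac{\eta(t)-\eta(0)}t\ge\frac{n^{6/5}}2-(2+\Delta n^{1/5})n^{19/20}\ge\frac{n^{6/5}}4.$$

Given $A=a$, we have $\operatorname{var}\eta''(x)=12a^4$. So $Z=\int_0^1\{\eta'(su)-\eta'(tu)\}\,\mathrm du$ is centered normal with standard deviation at most $2ta^2$. For $a\le n^{17/20}$ this is at most $2n^{3/4}$, and therefore

$$\Pi(B\setminus B')\le\Pi(A>n^{17/20})+\exp(-n^{9/10}/128).$$

Together with Assumption 2, these bounds give

$$\rho_n(B)\le\rho_n(B')+\Pi(B\setminus B')^{1/2}\le\exp(-n^{17/20}).\tag{9}$$

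*Step 2. Sample paths that fit on $K$.* Fix $a\in[n^{4/5},2n^{4/5}]$ and define

$$L=\frac{n^{6/5}}{2a}W_0'+\frac a{\sqrt\pi}\int_\zeta^2W_{au}\,u^{1/25}\,\mathrm du,$$

$$w(x)=\mathsf E(W_{ax}L)=n^{6/5}x\,\mathrm e^{-a^2x^2}+\frac a{\sqrt\pi}\int_\zeta^2\mathrm e^{-a^2(x-u)^2}u^{1/25}\,\mathrm du.$$

The two terms of $L$ have variances $n^{12/5}/(2a^2)$ and $O(a)$, so $\mathsf EL^2\le Cn^{4/5}$. Also $\|w\|_\infty\le n^{2/5}+2$.

We claim that $|w-\eta_0|\le\zeta$ on $K$. The first term of $w$ vanishes at $0$, equals $\omega\{1+O(n^{-9/10})\}$ at $s$, and is exponentially small on $[2\zeta,1]$. The second term is the mean of $U^{1/25}1(\zeta\le U\le2)$ for $U\sim\mathrm N(x,1/(2a^2))$. Since $a\zeta\ge n^{3/5}$, the event $|U-x|>\zeta/2$ has exponentially small probability. The second term is thus exponentially small at $0$ and $s$. On $[2\zeta,1]$ it is within $O\{1/(a\zeta)\}=O(n^{-3/5})$ of $\eta_0$, because $u^{1/25}$ is $\zeta^{-1}$-Lipschitz on $[\zeta,2]$. This proves the claim.

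Weighting the law of $W$ by $\exp(-L-\mathsf EL^2/2)$ shifts $x\mapsto W_{ax}$ by $-w$. The symmetry $W\mapsto-W$ and the bound $\cosh L\ge1$ then give the usual Cameron–Martin inequality

$$\Pi(\|\eta-w\|_\infty\le\zeta\mid A=a)\ge\mathrm e^{-\mathsf EL^2/2}\,\Pi(\|\eta\|_\infty\le\zeta\mid A=a).$$

Lemma 4.6 of van der Vaart and van Zanten (2009) states, for $p=1$, that the last probability is at least $\exp\{-Ca\log^2(a/\zeta)\}$ for all $a\ge1$ and all $\zeta$ below a fixed constant. Let $G_1$ be the event that $|\eta-\eta_0|\le2\zeta$ on $K$ and $\|\eta-\eta_0\|_\infty\le\sqrt n$. Integrating over $a$ with the lower bound in (3), we obtain

$$\Pi(G_1)\ge\exp(-Cn^{4/5}\log^qn).$$

*Step 3. The denominator.* Let $G_2$ be the event

$$\nu_1,\tau_1\in[1-2\zeta,1-\zeta],\qquad|\mu_1|\le\zeta,\qquad\nu_2\ge\tfrac12,\qquad|\mu_2|\le1,\qquad\tau_2\in[1/n,2/n].$$

For small $u$, the density of $\nu_j$ is at least $u^C$ on $[u,1-u]$, because $|\Phi^{-1}|^2\le2\log(1/u)$ there. It follows that $\Pi(G_2)\ge n^{-C}$.

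On $G_1\cap G_2$, apply (6) with $(\mu^*,\tau^*)=(0,1)$. If $x_i\in K$, the first component of (2) gives $f(y-h_i)\ge\mathrm e^{-C\zeta}\phi(y)$ for all $y$. For the other $O(n^{4/5})$ indices, the second component, whose weight is at least $\zeta/2$, gives $f(y-h_i)\ge\phi(y)/n$. Thus, whatever the data,

$$J_n\ge\exp(-Cn^{4/5}\log^qn).$$

By (9), $\mathsf E_0\sqrt{\Pi_n(B)}\le\exp(-n^{17/20}+Cn^{4/5}\log^qn)$. This is summable along $n=2^{2^\ell}$, so $\Pi_n(B)\to0$ almost surely along that sequence. □

*Proof of Corollary 1* In case 1, take $\delta<M-\|\eta_0\|_\infty$ in the proof of Lemma 1, so that $G$ lies in the conditioning event. Restriction to that event can only decrease the numerator, and the normalizing constant cancels. Theorem 1 therefore remains valid, and $\|\eta-\eta_0\|_{1,n}\le(2M+1)\,d_n(\eta,\eta_0)$.

In case 2, choose $k=k_n\ge\sqrt n$ with $R_n=o(k)$ and $k=o(n^{2/3})$. Each $\eta(\mathbf x_i)$ is standard normal under the prior, so $\Pi(\max_{i\le n}|\eta(\mathbf x_i)|>\sqrt k)\le2n\mathrm e^{-k/2}$. Fix $\delta=\Delta/4$. By Lemma 3, the union of this event and $\{M_n(3\delta)\ge2k\}$ has $\rho_n$ at most $\mathrm e^{-ck}$ for some $c>0$. Its posterior probability tends to zero almost surely, by Markov's inequality, the Borel–Cantelli lemma and the assumed bound on $J_n$. Outside the union,

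$$\|\eta-\eta_0\|_{1,n}\le3\delta+\frac{2k}n\left(\sqrt k+\|\eta_0\|_\infty\right)<\Delta$$

for large $n$. Theorem 1 supplies the conclusion for $f$.

In case 3, choose $\beta$ with $1/3<\beta<2\alpha/(3p)$, and use (8) with $f^*=f_0$, $c=n^{-\beta}$ and $\delta=c(2\max_j\tau_j^*)^{-1/2}$. The set (7) contains a box with sides of order $c$, centered at stick lengths that give the weights $\mathrm e^{-c/2}\pi_j^*$. On a small enough such box the $\nu_j$ stay at distance at least $c/C$ from $0$ and $1$. The density bound in Step 3 shows that (7) has probability at least $n^{-C}$.

Theorem 3.1 of van der Vaart and van Zanten (2009) states that, under (3) and for $\eta_0\in C^\alpha[0,1]^p$,

$$\Pi(\|\eta-\eta_0\|_\infty\le\varepsilon_N)\ge\mathrm e^{-N\varepsilon_N^2}$$

for all large $N$, where $\varepsilon_N$ is $N^{-\alpha/(2\alpha+p)}$ times a logarithmic factor. Hence $\Pi(\|\eta-\eta_0\|_\infty<\delta)\ge\exp(-n^{\beta p/\alpha}\log^Cn)$, and (8) gives

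$$-\log J_n\le3n^{1-\beta}+n^{\beta p/\alpha}\log^Cn+C\log n=o(n^{2/3}).$$

Case 2 now applies. □
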